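\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\title{\Large\textbf{Detection Limits for Tests of Tail Behavior\\ in Stochastic Frontier Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks how heavy the tail of the noise in a stochastic frontier model must be before the $k$ largest of $n$ observations can reveal it. Inefficiency is unrestricted apart from a bound on its mean. For normal against Student-t noise, we find the order of the largest detectable degrees of freedom for every $k$, and we give a test that attains it and controls size in finite samples. The order is $\sqrt k$ until $k$ reaches $(\log n)^2$. It then stays at $\log n$ while $k$ is any higher power of $\log n$, and it reaches $(\log n)^{9/4}$ when $k$ is a power of $n$. No test improves on $(\log n)^{9/4}$, even with the whole sample and against the usual Student-t/half-normal model. For Laplace against generalized Pareto noise, the order is $\sqrt k$ for all $k$.
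\end{abstract}

\section{Introduction}

Stochastic frontier analysis (SFA) splits a regression error into two-sided noise $W$ and non-negative inefficiency $U$. The noise is usually taken to be normal (Aigner et al., 1977), sometimes Laplace (Horrace and Parmeter, 2018), and more recently Student-t (Wheat et al., 2019). Horrace and Wang (2020) showed how to choose between thin and heavy tails without specifying $U$, using the $k$ largest values of $W-U$. They hold $k$ fixed, and they remark that a theory for choosing $k$ is especially hard because $W$ is not observed. This paper takes up the question behind that remark: how much can $k$ order statistics say about the tail of $W$ when the distribution of $U$ is unknown?

We measure this by the largest degrees of freedom $\nu$, or equivalently the smallest tail index $\xi=1/\nu$, at which Student-t noise can be told from normal noise. Let $L=\log n$, and let $m$ be the smallest number in $[1,L]$ with $(eL/m)^m\ge k$. Up to constant factors, the answer is
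\begin{equation}\label{rate}
\nu_*(k,n)=\min\left\{\sqrt k,\ \ Lm+L^{3/4}m^{3/2}\right\}.
\end{equation}
In particular, $\nu_*(n,n)$ is of order $(\log n)^{9/4}$. Without inefficiency the corresponding order is $\sqrt n$ (cf.\ Hjort, 1994). The loss does not occur for every thin-tailed null, since under a Laplace null the order is $\sqrt k$ throughout.

Two ideas produce (\ref{rate}). First, Student-t noise is normal noise with a random variance. If $\nu$ is large, it can almost always be split into a slightly narrower normal variable and a small remainder, which can be booked as inefficiency. The rare failures of this split can be concealed by a very small change in the density of $U$. Second, the densities of the composed error are analytic in a half-plane. If two of them agree closely over the observed tail, they must remain close for a further distance $r$, which can extend far beyond the sample maximum. Inefficiency can reconcile normal and Student-t noise over that distance only if $\nu$ is at least of order $r(\sqrt L+r)^2$.

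Earlier tests of the noise distribution in SFA either specify $U$ parametrically or, like that of Horrace and Wang, have pointwise guarantees for fixed $k$.\footnote{For parametric $U$, see Wheat et al.\ (2019), Meintanis and Papadimitriou (2022), and Papadimitriou et al.\ (2022). Ji et al.\ (2026) note that a fixed-$k$ test does not control size uniformly over all thin tails. Hall and Welsh (1984) give optimal rates for the tail index of a directly observed variable.} The closest result on deconvolution that we know is by Butucea et al.\ (2008). They select the index of stable noise of known scale from a grid of mesh $1/\log n$, assuming a lower bound on the characteristic function of the signal.\footnote{Butucea and Matias (2005) and Kneip et al.\ (2015) obtain logarithmic rates when the shape of the noise is known and its scale is not.} Here location and scale are unknown, the characteristic function of $U$ is unrestricted, and the upper and lower bounds match for every $k$. Our tools have precedents. Analytic continuation is used to obtain minimax rates by Polyanskiy and Wu (2019), and moment matching by Lepski et al.\ (1999) and Cai and Low (2011).

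Section 2 gives the test and the bounds. Section 3 illustrates what they imply for $k$, and Section 4 closes. Appendix A contains all proofs.

\section{Detection of Heavy Tails}

We first treat directly observed errors, then regression residuals, and finally the Laplace null.

\subsection{The case without covariates}

Let $Z_i=\delta+\sigma(W_i-U_i)$ for $i=1,\dots,n$, with unknown $\delta\in\mathbb R$ and $\sigma>0$. Write $Z_{(1)}\ge\dots\ge Z_{(n)}$ for the order statistics, $\mathbf Z_+=(Z_{(1)},\dots,Z_{(k)})^\intercal$, and $\bar F=1-F$.

\paragraph{Assumption 1}
\begin{description}
\item (i) $(U_i,W_i)$ is i.i.d., with independent components.
\item (ii) $U_i\ge0$ and $\E[U_i]\le M$, for a given constant $M>0$.
\end{description}

Let $\mathcal P_\nu$ be the set of distributions of $Z_i$ that satisfy Assumption 1 with Student-t$(\nu)$ noise, and let $\mathcal P_\infty$ be the set with standard normal noise. The problem is
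\[
H_0:F\in\mathcal P_\infty\quad\text{against}\quad H_1:F\in\mathcal P_\nu\text{ for some }1\le\nu<\infty .
\]
Assumption 1(ii) says that mean inefficiency is at most $M$ times the scale of the noise. Some such bound is needed. Without it, every distribution with a density is a total variation limit of null distributions (truncate it and add a little normal noise), so power could never exceed size.

We use a minimum distance test in the spirit of Wolfowitz (1957):
\begin{equation}\label{test}
\varphi(\mathbf Z_+)=\mathbf 1\Big[\inf_{F\in\mathcal P_\infty}d_k(F)>\mathrm{cv}\Big],\qquad
d_k(F)=\max_{j\le k}\frac{|n\bar F(Z_{(j)})-j|}{\sqrt k}.
\end{equation}
At the true $F$, the $\bar F(Z_{(j)})$ are uniform order statistics, so $d_k(F)$ has a known distribution. We let cv be its $1-\alpha$ quantile. The test is invariant to location and scale and does not depend on $\nu$. For given $(\delta,\sigma)$, the minimization is a linear program in the distribution of $U$.

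\begin{proposition}\label{p1}
The test (\ref{test}) has size at most $\alpha$ for all $n$ and $k$. For each $\omega\in(0,1)$ there are $c>0$ and $n_0$, depending only on $(\alpha,\omega,M)$, with the following property. If $n\ge n_0$, $2\le k\le n$ and $1\le\nu\le c\,\nu_*(k,n)$, its power is at least $1-\omega$ against every member of $\mathcal P_\nu$.
\end{proposition}

Thus $k=n^\kappa$ order statistics reach the order $(\log n)^{9/4}$, however small $\kappa>0$ is. The rest of the sample cannot improve this order, even against the standard parametric alternatives.

\begin{proposition}\label{p2}
Let $\E[U]<M$. Suppose that $U$ is half-normal, or that it has a positive density on $[0,\infty)$ with a bounded logarithmic derivative, as in the exponential case. There is a constant $C$ such that, for large $n$ and all $\nu\ge C(\log n)^{9/4}$, the distribution of $W-U$ with Student-t$(\nu)$ noise is within total variation distance $Cn^{-2}$ of $\mathcal P_\infty$. Hence every level-$\alpha$ test based on $Z_1,\dots,Z_n$ has power at most $\alpha+C/n$ against it.
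\end{proposition}

The next result shows that Proposition \ref{p1} is sharp for every $k$.

\begin{proposition}\label{p3}
For each $\omega\in(0,1)$ there are $C$ and $n_0$, depending only on $(\omega,M)$, with the following property. If $n\ge n_0$, $2\le k\le n$ and $\nu\ge C\nu_*(k,n)$, then there are $F_0\in\mathcal P_\infty$ and $F_1\in\mathcal P_\nu$ such that every test $\varphi$ based on $\mathbf Z_+$ satisfies $\E_{F_1}[\varphi]\le\E_{F_0}[\varphi]+\omega$.
\end{proposition}

Both lower bounds also apply to tests that control size uniformly over any larger class of thin-tailed models.

\subsection{The case with covariates}

Now let $Y_i=\mathbf X_i^\intercal\beta_0+Z_i$, with the intercept absorbed in $\delta$. Given an estimator $\hat\beta$, let $\hat{\mathbf Z}_+$ collect the $k$ largest residuals.

\paragraph{Assumption 2}
\begin{description}
\item (i) $k\to\infty$ and $k/n\to0$.
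\item (ii) $\sqrt{k\log n}\,\max_i|\mathbf X_i^\intercal(\hat\beta-\beta_0)|/\sigma=o_p(1)$.
\end{description}

\begin{proposition}\label{p4}
Along any sequence of models that satisfies Assumptions 1 and 2, we have $\limsup\E[\varphi(\hat{\mathbf Z}_+)]\le\alpha$ under $H_0$. There is $c=c(\alpha,\omega,M)>0$ such that $\liminf\E[\varphi(\hat{\mathbf Z}_+)]\ge1-\omega$ whenever $1\le\nu\le c\,\nu_*(k,n)$.
\end{proposition}

If the fitted values converge uniformly at any polynomial rate, Assumption 2 holds with $k=n^\kappa$ for small $\kappa$. The order $(\log n)^{9/4}$ is then still attained.

\subsection{Laplace noise $W$}

The natural heavy-tailed extension of the Laplace distribution is the symmetric generalized Pareto distribution, with $\PP(W>x)=\frac12(1+x/\nu)^{-\nu}$ for $x\ge0$. Its tail index is again $1/\nu$, and $\nu=\infty$ gives the Laplace distribution.

\begin{proposition}\label{p5}
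Define $\mathcal P_\nu$, $\mathcal P_\infty$ and the test (\ref{test}) with this family of noise distributions. Then Propositions \ref{p1} and \ref{p3} hold with $\sqrt k$ in place of $\nu_*(k,n)$.
\end{proposition}

Beyond the frontier, subtracting $U$ only multiplies an exponential tail by a constant, whereas it changes the shape of a normal tail. The two nulls have the same tail index but differ greatly in how well they can be tested.

\section{Illustration: the choice of $k$}

Table 1 evaluates (\ref{rate}), using that $m$ is of order $\log k/\log(eL/\log k)$ when $k\ge eL$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline\hline
Number of order statistics & Normal null & Laplace null\\ \hline
$k\le L^2$ & $\sqrt k$ & $\sqrt k$\\
$k=L^A$, $A\ge2$ & $L$ & $\sqrt k$\\
$k=\exp(L^\theta)$, $0<\theta\le1/2$ & $L^{1+\theta}/\log L$ & $\sqrt k$\\
$k=\exp(L^\theta)$, $1/2<\theta<1$ & $L^{3/4+3\theta/2}/(\log L)^{3/2}$ & $\sqrt k$\\
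$n^\kappa\le k\le n$ & $L^{9/4}$ & $\sqrt k$\\ \hline
\end{tabular}
\caption{Order of the largest detectable $\nu=1/\xi$, with $L=\log n$ and $A,\theta,\kappa$ fixed.}
\end{table}

Under the normal null, the first $(\log n)^2$ order statistics yield the usual square-root gain. After that, each tenfold increase in $k$ leaves the order unchanged, and the best order requires $\log k$ to be proportional to $\log n$. For the 6,010 banks studied by Horrace and Wang (2020), $(\log n)^2\approx76$, which lies in the range of $k$ they use. Our constants are not explicit, so this agreement is only suggestive.

The bounds can also be read as sample size requirements. Detecting a small tail index $\xi$ takes about $\xi^{-2}$ firms under the Laplace null. Under the normal null, the \emph{logarithm} of the required number of firms is of order $\xi^{-4/9}$.

\section{Concluding remarks}

We have found the detection limit for heavy-tailed noise under unknown inefficiency for every number of order statistics. Because the limit grows so slowly, a failure to reject normality says little against moderately heavy tails. A test that detects $\nu$ of larger order than $(\log n)^{9/4}$ must rely on further restrictions on $U$.

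The results give orders of magnitude for fixed $M$. We have not determined the sharp constants or examined finite sample power by simulation.

\appendix
\section*{Appendix}
\section{Proofs}

The positive constants $c$ and $C$ may change from line to line and do not depend on $(n,k,\nu)$. We write $\asymp$ for equality up to such constants, and take $n$ large. The $N(0,s)$ density is $\phi_s$, and $\bar\Phi$ is the standard normal survival function.

\subsubsection*{Preliminary bounds}

The Student-t density is $g=g(0)e^{-Q}$, where $Q(x)=\frac{\nu+1}2\log(1+x^2/\nu)$ and $1/\pi\le g(0)<1/2$. For $\nu=\infty$, put $Q(x)=x^2/2$. In both cases $|Q''|\le2$ on $\mathbb R$. Integration by parts gives the survival function
\begin{equation}\label{parts}
\bar G(x)=\frac{g(x)}{Q'(x)}+\int_x^\infty g(y)\frac{1-\nu/y^2}{\nu+1}\,dy,\qquad x>0,
\end{equation}
where the last fraction is $-1/y^2$ if $\nu=\infty$. For $x\ge2$, the hazard rate $g/\bar G$ therefore lies between $Q'/2$ and $3Q'/2$, which also gives $\bar G\le e^{-Q/2}$. Jensen's inequality, applied to $\bar G(x)=\E\bar\Phi(x\sqrt{\chi^2_\nu/\nu})$, gives $\bar G\ge\bar\Phi$ on $[0,\infty)$.

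Let $F$ and $f$ be the distribution and density of $W-U$. Then $f=gH$, with $H(x)=\E e^{Q(x)-Q(x+U)}$. We have $\PP(U\le2M)\ge1/2$, and reweighting the distribution of $U$ by a decreasing function cannot raise its mean. Hence, for $x\ge2$,
\begin{gather}
\tfrac12\bar\Phi(x+2M)\le\bar F(x)\le e^{-Q(x)/2},\qquad
\tfrac12Q'(x)-M\le \frac{f(x)}{\bar F(x)}\le\tfrac32Q'(x)+3M,\label{haz}\\
e^{-Cx}\le H(x)\le1,\qquad |H'(x)/H(x)|\le2M.\label{H}
\end{gather}

\subsubsection*{Proof of Proposition \ref{p1}}

The size claim holds because the infimum in (\ref{test}) includes the true distribution. Write uniform order statistics as ratios of sums of exponential variables. Kolmogorov's inequality then shows that $d_k$ at the true distribution is bounded in probability, uniformly in $(k,n)$. So $\mathrm{cv}\le C$, and under $F_1\in\mathcal P_\nu$ we have $d_k(F_1)\le C$ with probability at least $1-\omega$.

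Suppose the test accepts on this event. Then $d_k(F_0)\le C$ for some $F_0\in\mathcal P_\infty$. It suffices to deduce that $\nu\ge c\nu_*$. As $\nu\ge1$, we may assume that $k$ exceeds a large constant.

Normalize $F_1$ to have location 0 and scale 1. Let $(\delta,\sigma)$ be the parameters of $F_0$, and write $\tilde z=(z-\delta)/\sigma$. Define $a$ by $\bar F_1(a)=p=\min\{k/(2n),n^{-1/4}\}$. Then $a\ge Z_{(k)}$, and monotonicity between the order statistics gives
\begin{equation}\label{close}
\sup_{x\ge a}|\bar F_0(x)-\bar F_1(x)|\le\varepsilon p,\qquad \varepsilon=C\max\{k^{-1/2},n^{-1/4}\}\le1/10 .
\end{equation}
By (\ref{haz}), $a\ge c\sqrt L$ and $\tilde a\asymp\sqrt L$. Define $d$ by $\bar F_1(a+2d)=p/e$. By (\ref{close}), $\log\bar F_0$ falls by an amount between $1/2$ and $2$ on $[a,a+2d]$. Thus (\ref{haz}) gives $d/\sigma\asymp L^{-1/2}$.

\medskip\noindent\emph{Step 1: $\nu\ge c\min\{L,1/\varepsilon\}$.}
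We may assume $2\nu\le a^2$, since otherwise $\nu\ge cL$. Put $\gamma=1/(2\nu+2)$. On $[a,\infty)$, (\ref{parts}) gives $(\bar G/g)'=Q'\bar G/g-1\ge\gamma$, which says that $\bar G^{-\gamma}$ is concave. Power means with negative exponent are increasing and concave, so $\bar F_1^{-\gamma}$ is concave there too. Hence the second difference of $\log\bar F_1$ at $a,a+d,a+2d$ is at least
\begin{equation}\label{curv}
(2/\gamma)\log\cosh(\gamma/2)\ge\gamma/5 .
\end{equation}

For the null, let $\pi$ be the distribution of $U$ reweighted by $\bar\Phi(x+U)$, where $x\ge1$. Since $-1\le(\log\bar\Phi)''\le0$,
\[
\big(\log\E\bar\Phi(x+U)\big)''\le\operatorname{Var}_\pi\big[(\log\bar\Phi)'(x+U)\big]\le\E_\pi U^2\le4M^2+2\sup_{u\ge2M}u^2e^{2M-u}.
\]
So the second difference of $\log\bar F_0$ is at most $C(d/\sigma)^2\le C/L$. The two second differences differ by at most $C\varepsilon$, and therefore $1/\nu\le C(1/L+\varepsilon)$.

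This finishes the proof when $m\le m_0$, for any constant $m_0$. From now on let $m>m_0\ge9$. Then $k=(eL/m)^m\ge L^8$, so $\varepsilon\le CL^{-2}$ and $\nu\ge cL$.

\medskip\noindent\emph{Step 2: comparison at $a$.}
Now (\ref{haz}) gives $Q(a)\le2L$, so $a\asymp\sqrt L$, $Q'(a)\asymp a$ and $Q(a)\asymp a^2$. The hazard bounds then give $d\asymp1/a$, $\sigma\asymp1$ and $f_0(a)\asymp f_1(a)\asymp ap$. Put
\[
P(z)=Q(z)-\tilde z^2/2,\qquad \ell=\log(f_0/f_1).
\]
By (\ref{H}), $|P(a)|\le Ca$, and $|\ell'-P'|\le C$ on $[a,\infty)$. Also $|P''|\le C$ on $\mathbb R$. By (\ref{close}) and the mean value theorem,
\begin{equation}\label{mvt}
\text{each interval in $[a,\infty)$ of length $l$ has a point where }|f_0-f_1|\le2\varepsilon p/l .
\end{equation}
Apply this to $[a,a+1/a]$ and $[a+2/a,a+3/a]$. We obtain two points where $|\ell|\le C\varepsilon$, and a point between them where $|\ell'|\le C\varepsilon a\le1$. Hence $|P'(a)|\le C$.

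The bounds on $P(a)$ and $P'(a)$ imply $\sigma^{-2}=Q'(a)^2/(2Q(a))+O(1/a)$. With $s=a^2/\nu\le C$,
\[
\frac{Q'(a)^2}{2Q(a)}-Q''(a)=\frac{\nu+1}{\nu(1+s)^2}\left(\frac s{\log(1+s)}-1+s\right)\ge\frac s{(1+s)^2}.
\]
Since $P''=Q''-\sigma^{-2}$, we conclude that
\begin{equation}\label{P2}
a^2/\nu\le C\big(|P''(a)|+1/a\big).
\end{equation}

\noindent\emph{Step 3: a point where the densities differ.}
For a large constant $K$, define $r\ge1$ by $|P''(a)|r+r^3/\nu=K$. Then
\begin{equation}\label{r}
r(a+r)^2/\nu\le CK,
\end{equation}
with $C$ independent of $K$. This follows from (\ref{P2}) if $r\le a$, and from the definition if $r>a$. Next, $Q'(z)=\frac{\nu+1}2\sum_\pm(z\pm i\sqrt\nu)^{-1}$ and $Q'''(0)=0$, so
\begin{equation}\label{strip}
|Q''(z)|\le8,\qquad|Q'''(z)|\le C|z|/\nu\qquad\text{for }|\im z|\le\sqrt\nu/2 .
\end{equation}

Let $\theta$ be a small constant, independent of $K$. Suppose first that $r^3/\nu\le\theta K$. By (\ref{r}) and (\ref{strip}), $rP''$ varies by at most $Cr^2(a+r)/\nu\le C\sqrt\theta K\le K/4$ on $[a,a+2r]$. The second difference of $P$ at $a$ with step $r$ then has modulus at least $Kr/4$.

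Suppose instead that $r^3/\nu>\theta K$. Then $a\le Cr$ by (\ref{r}), so $a+3r\le\sqrt\nu$ for large $n$. On $[0,\sqrt\nu]$,
\[
P'''(x)=-\frac{2(\nu+1)x(3\nu-x^2)}{(\nu+x^2)^3}\le-\frac x{2\nu}.
\]
The third difference of $P$ then has modulus at least $r^4/(2\nu)\ge\theta Kr/2$.

In either case some $x_*\in[a,a+3r]$ has $|P(x_*)-P(a)|\ge cKr$. Recall that $|\ell(a)|\le C$ and $|\ell'-P'|\le C$. We can therefore fix $K$ so large that $|\ell(x_*)|\ge1$.

\medskip\noindent\emph{Step 4: that point must be far away.}
Let $\rho=\min\{r,a,a-\delta\}$, so that $1\le\rho\asymp\min\{r,a\}$. Let $\Omega$ be the open disc with diameter $[a-\rho,a+6r]$. It lies in the strip of (\ref{strip}), and $z$ and $\tilde z$ have positive real parts on it. Consider the analytic function
\[
\Psi(z)=\big(f_0(z)-f_1(z)\big)e^{Q(z)-Q(a)}/f_1(a),\qquad z\in\Omega .
\]
The modulus $|e^{-Q(z+u)}|$ decreases in $u\ge0$. So the function $H$ belonging to $F_1$ satisfies
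\[
|H(z)|\le2\,\E\big[|e^{Q(z)-Q(z+U)}|;\,U\le2M\big]\le e^{Cr}H(a),
\]
where the second inequality uses $|Q''|\le8$. The same argument applies to $F_0$ in the variable $\tilde z$. Taylor's formula, with (\ref{r}) and (\ref{strip}), gives $|P(z)-P(a)|\le Cr$ on $\Omega$. Using also (\ref{H}) and Step 3, we obtain
\begin{equation}\label{Psi}
\sup_\Omega|\Psi|\le e^{Cr},\qquad|\Psi(x_*)|\ge e^{-Cr}.
\end{equation}

Map $\Omega$ onto the unit disc by
\[
y=\frac{t-1}{t+1},\qquad t=\frac{6r}{\rho}\cdot\frac{z-a+\rho}{a+6r-z}.
\]
On $[a,a+\rho]$ we have $0\le y\le1/2$ and $dy/dz\ge1/(6\rho)$. The image $y_*$ of $x_*$ satisfies $0\le y_*\le1-\rho/(5r)$.

Let $N=\lfloor\theta_1m\rfloor$, with $\theta_1$ small and $m_0\ge2/\theta_1$. Divide $[a,a+\rho N/L]$ into $2N$ equal intervals, and apply (\ref{mvt}) to every second one. This gives $N$ points at which $|\Psi|\le\varepsilon Le^{CN}$. Their images satisfy $|y_i-y_j|\ge|i-j|/(12L)$. Let $\Pi(y)$ be the Lagrange polynomial that interpolates $\Psi$ at these points. On the unit disc,
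\[
|\Pi|\le\varepsilon Le^{CN}\sum_{j=1}^N\frac{(24L)^{N-1}}{(j-1)!\,(N-j)!}\le\varepsilon(CL/N)^N\le e^{-N}.
\]
The last inequality holds for small $\theta_1$, because $\varepsilon\le k^{-1/5}$ and
\[
N\log(eCL/N)\le\theta_1\{1+\log(C/\theta_1)\}\log k .
\]

Divide $\Psi-\Pi$ by $\prod_j(y-y_j)/(1-y_jy)$ and apply the maximum principle. At $y_*$, each factor has squared modulus at most $1-\frac34(1-y_*)$. By (\ref{Psi}),
\[
e^{-Cr}\le e^{Cr-cN\rho/r}+e^{-N}.
\]
Hence $r^2\ge cN\rho$, so $r\ge c\min\{m,\sqrt{ma}\}$. Substitution in (\ref{r}) gives $\nu\ge c(Lm+L^{3/4}m^{3/2})$. $\blacksquare$

\subsubsection*{Tools for the lower bounds}

Let $X$ and $X'$ be standard normal, independent of each other and of everything else. Student-t noise is $\sqrt S$ times an independent standard normal variable, with $S=\nu/\chi^2_\nu$. Whenever we use $S$, we have $\nu\ge CL$ with $C$ large, and \emph{we condition $S$ on $|S-1|\le1/100$}. This changes the distribution of one observation by at most $2e^{-c\nu}\le n^{-2}$ in total variation. We have $|\E S-1|\le C/\sqrt\nu$.

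Let $\Lambda(t)=\log\E e^{tS}$. On its support, the log density of $S$ has second derivative at most $-\nu/4$, as does that of each exponential tilt of $S$. Such a density has variance at most $4/\nu$ (Brascamp and Lieb, 1976). So $\Lambda''\le4/\nu$, and under each tilt the centered variable $T=S-\E S$ satisfies
\begin{equation}\label{T}
|T|\le1/50,\qquad\E e^{tT}\le e^{2t^2/\nu}\quad(t\in\mathbb R).
\end{equation}

We use two elementary facts. A Gaussian integral gives
\begin{equation}\label{gauss}
\E\phi_{\sigma^2}(z+\sqrt tX)=\phi_{\sigma^2+t}(z)\qquad(z\in\mathbb C,\ t>-\sigma^2),
\end{equation}
where $\sqrt t$ is imaginary for $t<0$. The identity may be differentiated in $z$. Next, suppose that $q$ is entire, vanishes to order $N$ at 0, and satisfies $|q(y)|\le e^{(\im y)^2}$. Then
\begin{equation}\label{schwarz}
|q(y)|\le(e|y|/\sqrt N)^N\qquad(y\in\mathbb R).
\end{equation}
This is Schwarz's lemma for $|y|\le\sqrt N$, and it is trivial otherwise. Note that $|\phi_s(x+iy)|\le\phi_s(x)e^{y^2}$ for $s\ge1/2$.

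The following setting is shared by two lemmas. Fix $\tau\in(0,1]$ and $C_0\ge1$, on which the constants may depend. Let $N\ge1$ be an integer, and let
\[
\tau\le D\le\sqrt N,\qquad R=N/\sqrt D,\qquad0\le x_0\le N/D,\qquad 1/2\le\sigma^2\le2 .
\]
Let $V$ have a positive density $w$ on $[0,4D]$ with $|w'/w|\le C_0N/D$. Let $\mathcal H$ be the space of functions $h(u)=p(u)\phi_{\sigma^2}(x_0+u)$, with $p$ a real polynomial of degree at most $N$. It is spanned by the derivatives of $\phi_{\sigma^2}(x_0+\cdot)$ of orders $0,\dots,N$. Put $I=[\tau,4D-\tau]$ and $\|h\|=\int_I|h|w$.

\begin{lemma}\label{l1}
There is $C_1$ such that, for $h\in\mathcal H$, $v\in[0,4D]$ and $z\in\mathbb C$,
\[
4Dw(v)|h(v+z)|\le\Gamma(z)\|h\|,\qquad\Gamma(z)=\exp\{C_1R(1+|z|)+(\im z)^2\}.
\]
\end{lemma}

\noindent\emph{Proof.}
We start with a weighted Bernstein--Walsh inequality (cf.\ Saff and Totik, 1997). If $b\ge0$ and $|p(u)|\le e^{bu}$ on $[0,D]$, then
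\begin{equation}\label{BW}
|p(z)|\le\exp\{(2N+bD)\sqrt{|z|/D}\}.
\end{equation}
To see this, write $z=-D(1-y)^2/(4y)$ with $0<|y|\le1$. The function $y^Np(z)e^{-bD(1-y)/2}$ is entire in $y$. Its modulus is at most 1 on the unit circle, and hence inside it. Now use $|1-y|=2\sqrt{|yz|/D}$ and $\log(1/|y|)\le(1-|y|)/\sqrt{|y|}$.

Put $w_1(u)=w(u)\phi_{\sigma^2}(x_0+u)$. Then $|w_1'/w_1|\le b$ with $b=CN/D\le CR$. The point of $I$ nearest to $v$ is within $\tau$ of $v$, and it is an endpoint of a subinterval of $I$ of length $D$. Applying (\ref{BW}) there gives
\[
|p(v+z)|w_1(v)\le e^{CR(1+|z|)}\max_I|p|w_1 .
\]
On an interval of length $l$, the Legendre expansion gives $\max|p|\le(N+1)^2l^{-1}\int|p|$. With $l=D/N$, this yields $\max_I|p|w_1\le CN^3D^{-1}\|h\|$, and $N^3\le R^4$. Finally,
\[
|\phi_{\sigma^2}(x_0+v+z)|\le\phi_{\sigma^2}(x_0+v)\,e^{CR|z|+(\im z)^2}.\qquad\blacksquare
\]

The second lemma replaces a complex random variable by a positive measure on a half-line.

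\begin{lemma}\label{l2}
There are constants $A\ge1$, $K_1\ge50$ and $K\ge2K_1$ with the following property. Let $a\ge0$, $\eta=1/(K_1R)$ and $\nu\ge KR(a+R)^2$. Let $T$ satisfy (\ref{T}) and be independent of $V$. Put
\[
\zeta=-aT+\sqrt{\eta_1+T}\,X+\sqrt{\eta_2}\,X',\qquad|\eta_1|\le\eta,\quad0\le\eta_2\le\eta .
\]
\begin{description}
\item (i) $\E\Gamma(\zeta)^2\le e^{AR}$ and $\PP(\sqrt\eta|X'|>\tau)\le e^{-5AR}$.
\item (ii) Let $\eta_1\ge\eta/2$, $\eta_2=0$ and $\mathcal G=\{\zeta\in[-\tau,\tau]\}$. Then $\PP(\mathcal G^c)\le e^{-5AR}$. For each real linear functional $J$ on $\mathcal H$ with $|J(h)|\le e^{-AR}\|h\|$, there is a function $\vartheta$ with $|\vartheta|\le e^{-R}$ such that $\lambda(du)=(1+\vartheta(u))\PP(V+\zeta\in du,\mathcal G)$ satisfies
\[
\int h\,d\lambda=\E h(V+\zeta)+J(h)\qquad(h\in\mathcal H).
\]
\end{description}
\end{lemma}

\noindent\emph{Proof.}
We have $(\im\zeta)^2\le X^2/25$. By the inequality of arithmetic and geometric means,
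\[
2C_1R|\zeta|\le(X^2+X'^2)/4+CR^2\eta+CR(a+R)|T| .
\]
So (\ref{T}) gives $\E\Gamma(\zeta)^2\le e^{CR}$, with $C$ independent of $K_1$ and $K$. Fix $A\ge\max\{C,C_0+3\}$.

In (ii), $\mathcal G$ occurs if $|T|\le\frac12\min\{\eta,\tau/a\}$ and $|X|\le\tau/\sqrt{8\eta}$. Thus
\[
\PP(\mathcal G^c)\le2\exp\big(-\nu\min\{\eta^2,\tau^2/a^2\}/32\big)+2\exp\big(-\tau^2/(16\eta)\big).
\]
Choosing first $K_1$ and then $K$ large gives both probability bounds.

By Lemma \ref{l1} and the Cauchy--Schwarz inequality, the functional $h\mapsto\E[h(V+\zeta);\mathcal G^c]+J(h)$ has norm at most $2e^{-AR}$. It is real because $X$ is symmetric. By the Hahn--Banach theorem, it equals $\int_Ih\psi w$ for some $\psi$ with $|\psi|\le2e^{-AR}$. On $I$, the measure $\PP(V+\zeta\in du,\mathcal G)$ has density at least $\frac12e^{-C_0R}w(u)$. Let $\vartheta$ be $\psi w$ divided by this density on $I$, and zero elsewhere. $\blacksquare$

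\medskip
The simplest use of the lemma takes $a=0$, $J=0$, $\eta_1=\eta$ and $\sigma^2=\E S-\eta$. If $\nu\ge KR^3$, then (\ref{gauss}) shows that
\begin{equation}\label{match}
f_1(x)=\E\phi_S(x+V)\quad\text{and}\quad f_0(x)=\int\phi_{\sigma^2}(x+u)\,\lambda(du)\quad\text{agree to order $N$ at $x_0$.}
\end{equation}

\subsubsection*{Proof of Proposition \ref{p2}}

Choose $\tau\le1$ with $\E U+2\tau<M$. Let $N=\lceil K_2L\rceil$ for a large constant $K_2$, and let $D=\sqrt N/100$ and $x_0=0$. Then $R^3\asymp L^{9/4}$, so $\nu\ge KR^3$ if the constant in the proposition is large.

For $V$ as in the lemmas, (\ref{match}) and (\ref{schwarz}) give $|f_0-f_1|\le C(e/10)^N$ on $|x|\le\sqrt N/10$. Both mixing measures are supported in $[-\sqrt N/20,\sqrt N/20]$. So $f_0$ and $f_1$ have mass at most $e^{-cN}$ on $|x|>\sqrt N/10$, and $\int|f_0-f_1|\le e^{-cN}$.

Cut $[0,\infty)$ into blocks of length $4D$. If $U$ is half-normal, discard the blocks that begin beyond $\sqrt N$, whose total probability is at most $e^{-cN}$. Conditionally on any remaining block, $U$ is a translate of an admissible $V$. The constant $C_0$, and hence $\sigma$, is the same for all blocks. Translate the resulting measures $\lambda$ back and mix them with the block probabilities.

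This gives a positive measure $\lambda$ on $[-\tau,\infty)$. Its normal mixture is within $Ce^{-cN}+2n^{-2}\le3n^{-2}$ of the density of $W-U$ in $L^1$, when $K_2$ is large. Its mass is therefore $1+O(n^{-2})$, and we normalize it. By Lemma \ref{l2}(ii),
\[
\int(u+\tau)\,\lambda(du)\le(1+o(1))(\E U+2\tau).
\]
Since $\sigma\to1$, the mixture belongs to $\mathcal P_\infty$, with $\delta=\tau$ and inefficiency $(u+\tau)/\sigma$. The claim about tests follows because total variation is subadditive over independent observations. $\blacksquare$

\subsubsection*{Proof of Proposition \ref{p3}}

Put $b_0=16/\omega$ and $\tau=\min\{M,1\}/14$. Suppose a threshold $x_1$ satisfies $n\bar F_1(x_1)\ge b_0k$. By Chebyshev's inequality, under $F_1$ at least $k$ observations exceed $x_1$ with probability at least $1-\omega/4$. On this event, $\mathbf Z_+$ is a function of the censored sample $(\max\{Z_i,x_1\})_{i\le n}$. It therefore suffices to make the total variation distance between the two censored samples at most $\omega/2$. This distance is at most $n\int_{x_1}^\infty|f_0-f_1|$.

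There are four cases, separated by small constants $c_1,c_2,c_3$.

\medskip\noindent\emph{Case 1: $\sqrt k\le c_1L$.}
We use a Hellinger bound of the kind found in Falk and Marohn (1993). Let a density $q$ on $[0,\infty)$ have reciprocal hazard rate $B$, with $B(0)=1$ and $|B'|\le\epsilon$. For $t\le1/(2\epsilon)$ we have $q(t)\le2e^{-2t/3}$ and $|\log q(t)+t|\le\epsilon(2t+t^2)$. The remaining mass is at most $e^{-1/(3\epsilon)}$. Thus the Hellinger distance from $q$ to the standard exponential density is at most $C\epsilon$.

Take $U=0$ under both hypotheses, and let $\bar F_1(x_1)=b_0k/n$. Choose the normal location and scale so that the two survival functions and the two hazard rates agree at $x_1$. Both standardized thresholds exceed $\sqrt L$. By (\ref{parts}), the preceding bound applies to both rescaled distributions of excesses over $x_1$, with $\epsilon=2/\nu+2/L$. The censored samples are then at distance at most $C\sqrt k(1/\nu+1/L)$. Here $\nu_*=\sqrt k$, so this is at most $\omega/2$ if $c_1$ is small and $\nu/\nu_*$ is large.

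\medskip
In the other cases $\sqrt k>c_1L$, and so $\nu_*\asymp Lm+L^{3/4}m^{3/2}$. This is clear for $m\le5$, while $m>5$ implies $\sqrt k\ge cL^{5/2}$. We will also use that, for any fixed $C$ and small enough $c$,
\begin{equation}\label{kk}
16m\le N\le cL\quad\Longrightarrow\quad\Big(\frac{CN}L\Big)^{N/2}\le\Big(\frac N{eL}\Big)^{N/4}\le\Big(\frac m{eL}\Big)^{2m}\le k^{-2}.
\end{equation}

\noindent\emph{Case 2: $\sqrt k>c_1L$ and $m\le c_2\sqrt L$.}
Let $N=\lceil16m\rceil$, $D=\tau$ and $x_0=0$, and let $V$ be uniform on $[0,4\tau]$. A number $a\in[\sqrt L,2\sqrt L]$ will be chosen below. Since $R(a+R)^2\asymp Lm$, Lemma \ref{l2} applies. Define
\[
s=\Lambda'(a^2/2),\qquad\sigma^2=2s-2\Lambda(a^2/2)/a^2 .
\]
Then $0\le\sigma^2-s\le a^2/\nu\le\eta/2$. Let $s+T$ have the distribution of $S$ tilted by $e^{a^2S/2}$. For positive measures $\lambda_0,\lambda_1$ on $[-\tau,6\tau]$, put $I_j=\int e^{au}\lambda_j(du)$ and
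\[
q_1(y)=\int\E\phi_{s+T}(y+u-aT)\,\lambda_1(du),\qquad q_0(y)=\int\phi_{\sigma^2}(y+u)\,\lambda_0(du).
\]
Let $V_j$ have distribution $e^{au}\lambda_j(du)/I_j$. Let $f_1$ be the density of $\sqrt SX-V_1$, with $S$ not tilted, and let $f_0$ be that of $a(s-\sigma^2)+\sigma X-V_0$. Each $V_j$ has a range of at most $7\tau$, so both models satisfy Assumption 1(ii) after a shift. Completing the square gives
\begin{equation}\label{untilt}
f_j(x)=e^{-ax+\Lambda(a^2/2)}\,q_j(x-as)/I_j,\qquad j=0,1 .
\end{equation}
We will arrange that $I_0=I_1$ and that $q_0-q_1$ vanishes to order $N$ at 0.

Let $\lambda_1$ be $\PP(V+\sqrt\eta X'\in du,\ \sqrt\eta|X'|\le\tau)$ plus an atom of mass $\theta=2e^{-\tau a}$ at $6\tau$. Then $2e^{5\tau a}\le I_1\le3e^{5\tau a}$. Put
\[
\zeta_1=-aT+\sqrt{s-\sigma^2+T}\,X,\qquad\zeta_0=-aT+\sqrt{\eta+s-\sigma^2+T}\,X .
\]
By (\ref{gauss}), the required vanishing holds if $\int h\,d\lambda_0=\int\E h(u+\zeta_1)\lambda_1(du)$ for all $h\in\mathcal H$. For $\theta'\in\{0,2\theta\}$, (\ref{gauss}) also shows that the right side equals $\E h(V+\zeta_0)+J(h)+\theta'h(6\tau)$, where
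\[
J(h)=-\E\big[h(V+\zeta_1+\sqrt\eta X');\sqrt\eta|X'|>\tau\big]+\theta\,\E h(6\tau+\zeta_1)-\theta'h(6\tau).
\]
By Lemmas \ref{l1} and \ref{l2}(i), the norm of $J$ is at most $e^{-2AR}+e^{CR-\tau a}$. This is at most $e^{-AR}$ if $c_2$ is small.

Lemma \ref{l2}(ii) now supplies a measure on $[-\tau,5\tau]$ of mass at most 2. Adding an atom of mass $\theta'$ at $6\tau$ gives a solution $\lambda_0$. For $\theta'=0$ it has $I_0\le2e^{5\tau a}$, and for $\theta'=2\theta$ it has $I_0\ge4e^{5\tau a}$. A convex combination of the two solutions has $I_0=I_1$.

Take $x_1=as$. The probability $\bar F_1(x_1)$ is continuous in $a$. It exceeds $n^{-0.6}$ at $a=\sqrt L$ and is below $1/n$ at $a=2\sqrt L$. Since $k=n^{o(1)}$, we can choose $a$ so that it equals $b_0k/n$. Also $q_1\ge c$ on $[0,1]$. So (\ref{untilt}), (\ref{schwarz}) and (\ref{kk}) give
\[
n\int_{x_1}^\infty|f_0-f_1|\le Cka\int_0^\infty e^{-ay}\Big(\frac{ey}{\sqrt N}\Big)^Ndy\le k\Big(\frac{CN}L\Big)^{N/2}\le\frac1k\to0 .
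\]

\noindent\emph{Case 3: $c_2\sqrt L<m\le c_3L$.}
For small $c_3$ we have $k\le\sqrt n$. Define $x_0=x_1$ by $\bar\Phi(x_0+1)=4b_0k/n$. Then $\sqrt L/2\le x_0\le2\sqrt L$ and $ne^{-x_0^2/2}\le ke^{Cx_0}$. Let $N=\lceil\max\{16m,x_0\}\rceil$ and $D=N/x_0$, so that $1\le D\le\sqrt N$. Then $R\ge x_0$ and $R^3\asymp L^{3/4}m^{3/2}$. Hence (\ref{match}) applies, and we take $w(v)\propto e^{-v/\tau}$.

Put $q_j(y)=e^{x_0^2/2+x_0y}f_j(x_0+y)$. For real $x$ and $t\ge1/2$, we have $\phi_t(x)\le e^{-x_0x+x_0^2t/2}$. Also $\E e^{x_0^2(S-1)/2}\le e^{Cx_0}$, by (\ref{T}) and $\nu\ge x_0^3$. Thus $|q_j(y)|\le e^{Cx_0+(\im y)^2}$. Since $x_0\le N$, (\ref{schwarz}) and (\ref{kk}) give, for small $c_3$,
\[
n\int_{x_0}^\infty|f_0-f_1|\le ke^{CN}\int_0^\infty e^{-x_0y}\Big(\frac{ey}{\sqrt N}\Big)^Ndy\le\frac1k .
\]

It remains to correct the mass of $\lambda$, which is $1+O(e^{-R})$. Divide both $\lambda$ and the distribution of $V$ by the larger of their masses, and place the missing mass at $u=L$. This adds $o(1)$ to the last display and $O(Le^{-R})=o(1)$ to the means. Both mean inefficiencies are then at most $3\tau+o(1)<M$. Finally, $n\bar F_1(x_0)\ge b_0k$, because $\PP(V\le1)\ge1/2$ and $\bar G\ge\bar\Phi$.

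\medskip\noindent\emph{Case 4: $m>c_3L$.}
Here $\nu_*\asymp L^{9/4}$. Apply Proposition \ref{p2} with $U$ exponential with mean $M/2$. $\blacksquare$

\subsubsection*{Proof of Proposition \ref{p4}}

Let $F$ be the true distribution and $\Delta=\max_i|\mathbf X_i^\intercal(\hat\beta-\beta_0)|$. Passing to residuals moves each order statistic by at most $\Delta$. We have $(Q')^2\le4Q$ because $Q''\le2$. So (\ref{haz}) bounds the hazard rate of $F$ by $C\sqrt L/\sigma$ wherever $n^{-2}\le\bar F\le c$.

With probability tending to one, $2n^{-2}\le\bar F(Z_{(j)})\le2k/n$ for all $j\le k$. Hence $d_k(F)$ changes by $O_p(\sqrt{kL}\,\Delta/\sigma)=o_p(1)$. Under Assumption 2(i), $d_k(F)$ converges in distribution to the supremum of the absolute value of Brownian motion on $[0,1]$. This limit has a continuous distribution, which gives the size claim. The power argument for Proposition \ref{p1} used the data only through the bounds on $d_k(F_0)$ and $d_k(F_1)$, so it applies unchanged. $\blacksquare$

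\subsubsection*{Proof of Proposition \ref{p5}}

The size argument is unchanged. For power, repeat the derivation of (\ref{close}) with $p=\min\{k/(2n),e^{-2M}/8\}$, which gives $\varepsilon=C/\sqrt k$. Every model in either class has $\bar F(\delta)\ge e^{-2M}/4$, so $a$ lies beyond both frontiers. On $[a,\infty)$, $\log\bar F_0$ is therefore linear, while $\bar F_1^{-1/\nu}$ is concave by the power mean argument. Then (\ref{curv}) with $\gamma=1/\nu$ gives $1/\nu\le C\varepsilon$. Thus acceptance requires $\nu\ge c\sqrt k$.

For the lower bound, take $U=0$. On $[0,\infty)$, the reciprocal hazard rate of the noise is $1+x/\nu$. If $b_0k\le n/2$, the argument of Case 1 applies with $\epsilon=1/\nu$ and gives a distance of at most $C\sqrt k/\nu$. Otherwise, the same Hellinger bound on each half-line puts the whole samples at distance at most $C\sqrt n/\nu\le C\sqrt k/\nu$. $\blacksquare$

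\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aigner, D., Lovell, C. A. K., and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. \emph{Journal of Econometrics} 6.
\item Brascamp, H. J., and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{Journal of Functional Analysis} 22.
\item Butucea, C., and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli} 11.
\item Butucea, C., Matias, C., and Pouet, C. (2008). Adaptivity in convolution models with partially known noise distribution. \emph{Electronic Journal of Statistics} 2.
\item Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.
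\item Falk, M., and Marohn, F. (1993). Von Mises conditions revisited. \emph{Annals of Probability} 21.
\item Hall, P., and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics} 12.
\item Hjort, N. L. (1994). The exact amount of t-ness that the normal model can tolerate. \emph{Journal of the American Statistical Association} 89.
\item Horrace, W. C., and Parmeter, C. F. (2018). A Laplace stochastic frontier model. \emph{Econometric Reviews} 37.
\item Horrace, W. C., and Wang, Y. (2020). Nonparametric tests of tail behavior in stochastic frontier models. arXiv:2006.07780.
\item Ji, T., Liu, L., Wang, Y., and Xing, J. (2026). A simple and powerful diagnostic test for binary choice models. arXiv:2603.27881.
\item Kneip, A., Simar, L., and Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. \emph{Journal of Econometrics} 184.
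\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
\item Meintanis, S. G., and Papadimitriou, C. K. (2022). Goodness-of-fit tests for stochastic frontier models based on the characteristic function. arXiv:2202.13445.
\item Papadimitriou, C. K., Meintanis, S. G., Andrade, B. B., and Tsionas, M. G. (2022). Specification tests for normal/gamma and stable/gamma stochastic frontier models based on empirical transforms. arXiv:2212.08867.
\item Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Saff, E. B., and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.
\item Wheat, P., Stead, A. D., and Greene, W. H. (2019). Robust stochastic frontier analysis: a Student's t-half normal model with application to highway maintenance costs in England. \emph{Journal of Productivity Analysis} 51.
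\item Wolfowitz, J. (1957). The minimum distance method. \emph{Annals of Mathematical Statistics} 28.
\end{list}}

\end{document}
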